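# A short proof of a corrected dissolution bound for one-dimensional fixed point clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hennig (2009) stated a lower bound for the dissolution point of a one-dimensional fixed point cluster, assuming that few data points lie near its boundary. A 31-point example shows that the statement is false, even after its evident misprints are removed. With one constant in the assumptions redefined, the same bound has a short proof that needs no calculation of how the added points change the variance. The corrected theorem covers every case in which a tacit premise of the original proof holds. Isolation robustness under the corresponding homogeneity condition follows, and a closed-form bound for the redefined constant is given.

## 1 Introduction

A fixed point cluster (FPC; Hennig and Christlieb (2002)) is a part of a dataset that coincides with the set of its own non-outliers. Distant points cannot disturb it, but points added near it can make it absorb its neighbours or lose members. The main theorem of Hennig (2009) bounds both effects for one-dimensional data. That paper is called H below, and (H5), for example, denotes its equation (5). I know of no other proof of the theorem.

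The proof in H computes the mean and variance of a perturbed cluster and then follows the fixed point algorithm through the whole contaminated dataset. The last part is circular: bounds defined from runs that gain and lose few points are used to show that a run gains and loses few points.

For the gains, the difficulty disappears if the distant data are deleted before the algorithm is started. For the losses it is a real obstacle, and **the theorem cannot be proved as printed**. What is proved here is a corrected version with the same conclusion.

Two ideas are taken from H. An FPC does not depend on points outside its domain, and its neighbours can be counted as further added points. The new steps are to run the algorithm on a reduced dataset and to consider the last iterate that has lost few points. No result of H is used in the proofs.

Section 2 recalls the robustness concepts. Section 3 contains the results, their relation to H, and the counterexample. The proofs are in Section 4.

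## 2 Robustness concepts

### 2.1 The dissolution point

A dataset is a finite collection of labelled real numbers, so repeated values count as different points. Let $C$ be a cluster of a dataset $X$, and write $n=|C|$ throughout. When a set $Y$ of new points is added, $C$ is compared with the most similar new cluster:

$$\gamma(C,B)=\frac{|C\cap B|}{|C\cup B|},\qquad \gamma^*(C,Y)=\max_{A\text{ cluster of }X\cup Y}\gamma(C,A\cap X).$$

(H misprints the maximum as a minimum.) The following concept is due to Hennig (2004, 2008).

**Definition 1.** The **dissolution point** $\Delta(C)$ is the least value of $|Y|/(n+|Y|)$ among all $Y$ with $\gamma^*(C,Y)\le\frac12$. It is taken to be 1 if there is no such $Y$.

### 2.2 Isolation robustness

Let $i(C)$ be the distance between $C$ and $X\setminus C$, with $i(C)=\infty$ if $C=X$.

**Definition 2** (H). A method is **isolation robust of type II**, under a given homogeneity condition, if there is a finite threshold $v$, depending only on $g$ and the distance matrix of $C$, with the following property. If $C$ satisfies the condition, $i(C)>v$ and $|Y|=g$, then $X\cup Y$ has a cluster $A$ with $A\cap X\subseteq C$ and $\gamma(C,A\cap X)>\frac12$.

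## 3 Fixed point clusters

### 3.1 Definition of fixed point clusters

Fix $c>1$ and put $b=\sqrt c$. In H, $c$ is a quantile of the $\chi^2_1$-distribution, and the convergence result used there also assumes $c>1$. A nonempty set $A$ has mean $m(A)$, variance $s(A)^2$ (with divisor $|A|$) and **domain**

$$D(A)=[\,m(A)-b\,s(A),\ m(A)+b\,s(A)\,].$$

**Definition 3.** A nonempty subset $A$ of a dataset $W$ is an **FPC** of $W$ if $A=W\cap D(A)$. The clusters of $W$ are all of its FPCs.

A **run** in $W$ starts from a nonempty $A_0\subseteq W$, continues by $A_{t+1}=W\cap D(A_t)$, and ends at the first FPC it reaches.

**Lemma 1** (Hennig and Christlieb (2002)). *For $c>1$, every run ends after finitely many steps.*

A short proof is included in Section 4.

### 3.2 Robustness results for fixed point clusters

Let $C$ be an FPC of $X$. If $s(C)=0$, then $C$ together with any added copies of its value is again an FPC, so $C$ never dissolves. Otherwise, affine equivariance allows the standardization $m(C)=0$, $s(C)=1$, which is assumed from now on. Thus $D(C)=[-b,b]$.

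An **$h$-run** is a run started from $C$ in a dataset $C\cup Z$, where $Z$ consists of at most $h$ arbitrary further points. The **loss** of a set $A$ is $|C\setminus A|$.

The **$k$-stop** of an $h$-run is its last member with loss at most $k$. It exists because the run is finite and starts with loss 0. If the run ends with loss at most $k$, its $k$-stop is its end. Define the outer and inner radii

$$R(h,k)=\sup\{b\,s(A)+|m(A)| : A\text{ is the end of an }h\text{-run and has loss}\le k\},\tag{1}$$

$$r(h,k)=\inf\{b\,s(A)-|m(A)| : A\text{ is the }k\text{-stop of an }h\text{-run}\}.\tag{2}$$

They do not depend on $X\setminus C$. Taking $Z=\emptyset$ gives $r\le b\le R$.

**Theorem 1.** *Let $c>1$, and let $C$ be a standardized FPC of a one-dimensional dataset $X$. Let $g,k_1,k_2\ge0$ be integers and $h=g+k_1$. Suppose that*

$$|\{x\in X\setminus C:\ |x|\le R(h,k_2)\}|\le k_1,\tag{3}$$

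$$|\{x\in C:\ |x|> r(h,k_2)\}|\le k_2.\tag{4}$$

*Then, whenever $|Y|\le g$, the dataset $X\cup Y$ has an FPC that contains at most $k_1$ points of $X\setminus C$ and all but at most $k_2$ points of $C$. Hence*

$$\gamma^*(C,Y)\ge\frac{n-k_2}{n+k_1}.\tag{5}$$

*If the right-hand side exceeds $\frac12$, then $\Delta(C)>g/(n+g)$.*

**Relation to Theorem 1 of H.** The conclusion is the same. The assumptions compare as follows.

1. The inequalities (H6) and (H7) are printed in the wrong direction. As printed, they always hold with $k_1=k_2=0$. Conditions (3) and (4) have the direction used in H's proof. H counts points in closed intervals, which can only increase the counts.

2. H's constants are extremes of the expression (H5), which is the right endpoint of the final domain when $k$ points are lost. Indeed, let $A$ arise from $C$ by adding $j$ points with mean $m_+$ and variance $s_+^2$, and removing $k$ points with mean $m_-$ and variance $s_-^2$. Then
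$$|A|\,m(A)=jm_+-km_-,$$
$$|A|\,\big(s(A)^2+m(A)^2\big)=n+j(s_+^2+m_+^2)-k(s_-^2+m_-^2),$$
and substitution into $m(A)+b\,s(A)$ gives (H5). In (H14) the same constants bound the left endpoint, so both endpoints are included in (1) and (2). With this reading, H's $x_{maxmax}$ is $R$.

3. H's $x_{maxmin}$ is then the infimum in (2) taken only over the sets that occur in (1). Call it $r_{\rm end}$. It ignores runs that end with loss greater than $k$, whereas $r$ takes one member of each such run into account. This is the substantive correction, and Example 1 shows that a correction is needed.

H's proof applies its constants to arbitrary added points. This presupposes that *every $h$-run ends with loss at most $k_2$*. Under that premise $r=r_{\rm end}$, so Theorem 1 applies with no change of constants. Conversely, the proof below derives the premise from (4). Thus (4) is equivalent to H's inner condition together with the premise.

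The next lemma is not needed for Theorem 1. It shows that the radii are finite and that the corrected condition can be checked in practice.

**Lemma 2.** *Let $c>1$, $h\ge0$, $0\le k<n$ and $N=n-k+h$.*

*(a) $R(h,k)\le b(1+c)^{h/2}$.*

*(b) If $(1+c)k\le n$ and $h\le c(n-k)$, then $r(h,k)\ge\kappa\sigma-\mu$, where*

$$\kappa=\sqrt{\frac{c(n-k)-h}{N}},\qquad \sigma=\frac{\sqrt{n(n-(1+c)k)}}{n-k},\qquad \mu=\frac{kb}{n-k}.$$

*(c) Let $P\ge hb$. Suppose that*

$$r^*=-\frac{kb+P}{N}+b\sqrt{\frac{n-kc}{N}-\frac{k^2c+2kbP}{N^2}}\tag{6}$$

*is real and that at most $k$ points of $C$ have $|x|>r^*$. Then (b) applies, and $\kappa\sigma-\mu\ge r^*$.*

Expression (6) is the lower bound (H10), whose minimum over $m_{-k}$ is attained at $b$. There, $P$ is a sum of $h$ upper bounds for outer radii, and any such sum is at least $hb$. So whenever H's numerical test of the inner condition succeeds with $k_2<n$, the corrected condition (4) holds too. The recursive estimate (H9) concerns the unchanged radius $R$ and is not reproved here.

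**Theorem 2.** *For one-dimensional data and $c>1$, FPC analysis is isolation robust of type II under the following homogeneity condition: for some $k<n/2$, at most $k$ points of the standardized cluster have $|x|>r(g,k)$. In the original units it suffices that $i(C)>s(C)R(g,k)$, and therefore that $i(C)>s(C)\,b(1+c)^{g/2}$.*

**Example 1.** *Both theorems fail if $r$ is replaced by $r_{\rm end}$.* Take $c=3$, and let $X=C$ consist of the values

$$-4,\ -1,\ 0,\ 1,\ 4\quad\text{with multiplicities}\quad 5,\ 3,\ 15,\ 3,\ 5.$$

The data are left unstandardized. They are symmetric, so it does not matter whether one endpoint or both are used to define the radii. Here $n=31$ and $D(C)=[-d,d]$ with $d^2=498/31$, so $4<d<5$. Take $g=1$, $k_1=0$ and $k_2=10$. Condition (3) is trivial.

Let $A$ be the end of a 1-run, and suppose that its loss is at most 10. I claim that $D(A)\supseteq[-\frac32,\frac32]$. This is clear for $A=C$, so assume that a point $y$ with $|y|\le d$ has been added. The set $A$ consists of all data in an interval. It contains the zeros, because $C$ has only 16 other points.

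If $-4\in A$, then $A$ has at least 23 points, and their sum is at least $-28$. The right endpoint of $D(A)$ is therefore at least $4+2m(A)\ge4-\frac{56}{23}>\frac32$. The case $4\in A$ is symmetric.

Otherwise $A\cap C$ consists of the 21 points in $[-1,1]$, which requires $3s(A)^2\ge1$. If $y\notin A$, then $3s(A)^2=\frac{18}{21}$, a contradiction. If $y\in A$, write $m=m(A)$ and $s=s(A)$. Then $y=22m$ and $s^2=\frac3{11}+21m^2$. From $y\in D(A)$ it follows that $441m^2\le3s^2$. Hence $3s^2\le\frac{21}{22}$, again a contradiction.

This proves the claim. So (4) holds with $r_{\rm end}$ in place of $r$, even with H's closed intervals, since only the ten points $\pm4$ can be counted. The asserted bound would be $\gamma^*\ge\frac{21}{31}$.

Now add one point at 0. Up to reflection, an FPC with more than 15 points of $C$ would be one of the five sets in the table. A set with size $q$, sum $T$ and sum of squares $Q$ has $x$ in its domain exactly when $(qx-T)^2\le3(qQ-T^2)$. Each set fails this test at its smallest point $x$.

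| Data in | $q$ | $T$ | $Q$ | $(qx-T)^2$ | $3(qQ-T^2)$ |
|---|---|---|---|---|---|
| $[-4,4]$ | 32 | 0 | 166 | 16384 | 15936 |
| $[-4,1]$ | 27 | −20 | 86 | 7744 | 5766 |
| $[-4,0]$ | 24 | −23 | 83 | 5329 | 4389 |
| $[-1,1]$ | 22 | 0 | 6 | 484 | 396 |
| $[-1,0]$ | 19 | −3 | 3 | 256 | 144 |

Thus $\gamma^*\le\frac{15}{31}<\frac12$. A single point dissolves $C$, although $i(C)=\infty$.

**Example 2.** The cluster in Example 1 of H has $n=25$, with $c\approx6.635$. Its standardized points lie in $(-2,2)$. Lemma 2(b) gives

$$r(h,0)\ge\sqrt{\frac{25c-h}{25+h}}>2\qquad\text{for }h\le13.$$

So (4) holds with $k_2=0$ for all $h\le13$. The numerical test in H already fails at $h=4$.

## 4 Proofs

**Proof of Theorem 1.** Write $r=r(h,k_2)$ and $R=R(h,k_2)$.

Let $B$ be the $k_2$-stop of any $h$-run. By (2), $D(B)$ contains every $x$ with $|x|\le r$. By (4), a successor of $B$ would again have loss at most $k_2$. Since $B$ is the last member with this property, it has no successor. Thus every $h$-run ends with loss at most $k_2$.

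Let $O$ be the set counted in (3), and start a run from $C$ in the reduced dataset

$$W=C\cup O\cup Y.$$

This is an $h$-run. Its end $A$ therefore has loss at most $k_2$, and $D(A)\subseteq[-R,R]$ by (1). All points of $X\cup Y$ omitted from $W$ lie outside $[-R,R]$. Hence

$$(X\cup Y)\cap D(A)=W\cap D(A)=A,$$

and $A$ is an FPC of $X\cup Y$. Now $|A\cap C|\ge n-k_2$ and $A\cap X\subseteq C\cup O$ give (5). As this holds for all $|Y|\le g$, the bound for $\Delta(C)$ follows. ∎

**Proof of Lemma 1.** This is a descent argument of the kind familiar from the concentration step of Rousseeuw and Van Driessen (1999). Let $A'=W\cap D(A)$. It is nonempty, since some point of $A$ is within $s(A)$ of $m(A)$. Write $m,s$ and $m',s'$ for the means and standard deviations of $A$ and $A'$. If $s=0$, then $A'$ is an FPC.

Otherwise, $A'$ maximizes the sum of $c-(x-m)^2/s^2$ over subsets of $W$, because it collects exactly the nonnegative terms. The sum over $A$ is $(c-1)|A|$. With $u=|A|/|A'|$, comparison of the two sums gives

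$$\frac{s'^2+(m'-m)^2}{s^2}\le c-(c-1)u\le u^{1-c}.$$

The second inequality compares a strictly convex function with its tangent at $u=1$. Hence $s(A)^2|A|^{1-c}$ decreases strictly unless $m'=m$ and $s'=s$, in which case $A'$ is an FPC. Since $W$ has finitely many subsets, the run ends. ∎

This completes everything needed for Theorem 1.

**Proof of Lemma 2.** (a) Put $\lambda=\sqrt{1+c}$. It is shown by induction on $t$ that, if $A_0,\dots,A_t$ together contain $j$ points of $Z$, then $D(A_t)\subseteq[-b\lambda^j,b\lambda^j]$.

If $j=0$, then $A_t=C$. Otherwise, each point of $A_t\cap Z$ first entered when at most $j-1$ points of $Z$ had appeared in earlier members. So all points of $A_t$ have modulus at most $b\lambda^{j-1}$. By the Cauchy–Schwarz inequality,

$$|m(A_t)|+b\,s(A_t)\le\lambda\sqrt{m(A_t)^2+s(A_t)^2}\le b\lambda^j.$$

(b) Put $\theta=(n-k)/N$ and $\tau=\sqrt{(n-kc)/(n-k)}$. Then $1+\kappa^2=(1+c)\theta$ and $\sigma^2+\mu^2=\tau^2$.

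Let $A\subseteq C\cup Z$ have loss $l\le k$, and let $B=A\cap C$, so that $|B|/|A|\ge\theta$. The points of $C$ have sum 0, sum of squares $n$ and modulus at most $b$. Therefore

$$|m(B)|\le\frac{lb}{n-l}\le\mu,\qquad s(B)^2+m(B)^2\ge\frac{n-lc}{n-l}\ge\tau^2,$$

and so $s(B)\ge\sigma$. For $e=m(A)+b\,s(A)$ and $a=m(A)-s(A)/b$,

$$(e-a)^2=\frac{1+c}{|A|}\sum_{x\in A}(x-a)^2\ge(1+\kappa^2)\big(s(B)^2+(m(B)-a)^2\big)\ge\big(\kappa s(B)+m(B)-a\big)^2.$$

The first inequality discards the points outside $B$, and the second is Cauchy–Schwarz. Since $e\ge a$, it follows that $e\ge\kappa\sigma-\mu$. Reflection gives the same bound for $b\,s(A)-m(A)$.

(c) If $(1+c)k>n$, then $(n-kc)N<k(kc+h)\le k^2c+2kbP$, and $r^*$ is not real. So $(1+c)k\le n$. In the notation of (b), this gives $0<\tau\le1$, $\sigma\le1$ and $\mu\le b$.

The assumption on $C$ implies $r^*\ge0$ and $n\le kc+(n-k)(r^*)^2$, so $r^*\ge\tau$. Put

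$$M=\frac{(k+h)b}{N}=\theta\mu+(1-\theta)b\ge\max(\mu,\,1-\theta).$$

By (6), $\tau\le r^*\le b\tau\sqrt\theta-M$, whence $b\sqrt\theta\ge1+M$. Therefore $c\theta-(1-\theta)\ge1$, and (b) applies with $\kappa\ge1$. Moreover,

$$z:=\mu+\sigma/\kappa\le M+1\le b.$$

Let $w=(kb+hz)/N=\mu+(1-\theta)\sigma/\kappa$ and

$$V=\frac{n-kc+hz^2}{N}-w^2=\theta\sigma^2+\theta(1-\theta)(z-\mu)^2=\frac{c\,\theta^2\sigma^2}{\kappa^2}.$$

Then $-w+b\sqrt V=\kappa\sigma-\mu$. Since $0\le hz\le P$ and $h\le N$, it follows that $w\le(kb+P)/N$ and that $V$ is at least the radicand in (6). Thus $\kappa\sigma-\mu\ge r^*$. ∎

**Proof of Theorem 2.** Standardize $C$. A positive point $x\in X\setminus C$ satisfies $x>b\ge\max C\ge0$, so $x\ge i(C)>R(g,k)$. Negative points are treated in the same way. Hence Theorem 1 applies with $k_1=0$ and $k_2=k$. It yields an FPC $A$ with $A\cap X\subseteq C$ and $\gamma(C,A\cap X)\ge(n-k)/n>\frac12$.

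By Lemma 2(a), $v=s(C)\,b(1+c)^{g/2}$ is a sufficient threshold in the original units. It depends on $C$ only through the distance matrix, because $s(C)^2=\frac1{2n^2}\sum_{x,x'\in C}(x-x')^2$. ∎
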